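# UNBIASED PATTERN LEARNING AND HIGH-DIMENSIONAL EXPANSION IN GROSSBERG NETWORKS WITH ARBITRARY PATH WEIGHTS AND SUBCRITICAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Introduction

Grossberg's Embedding Fields are nonlinear functional-differential systems in which cell potentials and associative memory traces change together. Their basic theorem ([1], [2]) says that any number of sampling cells can learn a spatial pattern without bias, for very general signal functionals. The price is anatomical. Every sampling cell must reach every sampled cell, and unequal path weights must be exactly compensated in the learning law. Without compensation, the pattern variables obey an infinite hierarchy of equations. This hierarchy is treated only heuristically in [1], which leaves open the question of which anatomies can learn.

This paper answers that question for networks with feedback gain less than one. Training is assumed to continue indefinitely, with an input whose relative effect does not fade. Bias means the worst asymptotic error over all functionals that obey given bounds. Under these conventions we prove the following.

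- For arbitrary nonnegative path weights, the network is attracted to an explicit convex set built from the hierarchy (Theorem 1).
- At fixed gain, the bias of a sequence of anatomies tends to zero **if and only if they expand at every level**, in a sense taken from the theory of high-dimensional expanders. The estimates do not depend on the number of cells (Theorem 2).
- There are arbitrarily large anatomies of bounded degree, with $k$ paths into each sampled cell, that learn every well spread pattern with bias $O(k^{-1/2})$. This order is optimal, and sparse anatomies without short cycles cannot achieve it (Theorem 3).
- Random anatomies obey a sharp law (Theorem 4). Suppose there are $n$ sampled cells, bounded weights, a well spread pattern, and a number of paths per cell that is polynomial in $n$. At fixed gain, the bias vanishes if and only if the connection probability is $n^{-o(1)}$.

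Thus sparse anatomies can learn nearly without bias, although sparse random ones, in the worst case, cannot.

Ordinary graph expansion has been used to study retrieval from associative memories ([3], [4]). Mean-field limits are known for adaptive weights ([5], [6]), and uniformly in time on fixed graphs [7], in each case for a prescribed interaction law. I know of no earlier link between learning dynamics of the present kind and high-dimensional expansion. The complexes in Theorem 3 are those of Kaufman and Oppenheim [8]. Their sampling property goes back to Dinur and Kaufman [9]; see also [10].

## Formulation of the Networks

We study the systems

$$\dot x_i=Ax_i+\sum_{j\in J}B_j\beta_{ji}z_{ji}+C_i(t),\tag{1}$$

$$\dot z_{ji}=D_jz_{ji}+E_j\delta_{ji}x_i,\tag{2}$$

where $i\in I$, $j\in J$, $|I|=n$, and $J$ is finite. The sampled cells $I$ and the sampling cells $J$ may overlap. The symbols $A,B_j,D_j,E_j$ denote continuous functionals with $B_j,E_j\ge0$. Inputs and initial data are continuous and nonnegative.

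A) Path Weights

The constants $\beta_{ji},\delta_{ji}\ge0$ are arbitrary. The matrix $\kappa_{ji}=\beta_{ji}\delta_{ji}$ is called the *anatomy*. The compensated law of [1] has $\kappa_{ji}=1$. The two laws rejected there have $\kappa_{ji}=\beta_{ji}^2$ and $\kappa_{ji}=\beta_{ji}^{-2}$, in the notation of that paper.

Dropping the index $i$ gives a vector in $\mathbb R^I$. Vectors are multiplied coordinatewise, a dot denotes the scalar product, and $\|\cdot\|$ is the $\ell^1$ norm.

B) Admissible Experiments

An *experiment* is a choice of functionals and inputs together with a solution on $[0,\infty)$. Along the solution, the functionals are functions of time. Put

$$U(t,s)=\exp\int_s^tA,\qquad V_j(t,s)=\exp\int_s^tD_j .$$

Fix nonempty compact convex sets $\mathcal Y\subset\mathbb R_+^I$ and $\mathcal B\subset\mathbb R_+^J$, with $\mathcal B$ closed under lowering coordinates. We always assume that *feedback is subcritical*; that is,

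$$\rho_*=\max_{i\in I}\,\max_{b\in\mathcal B}\sum_jb_j\kappa_{ji}<1.\tag{3}$$

An experiment is *admissible* if there exist a positive continuous scale $u(t)$ and positive solutions $g_j$ of $\dot g_j=D_jg_j+E_ju$ such that

(i) *initial data are forgotten;* that is, $U(t,0)/u(t)\to0$ and $V_j(t,0)/g_j(t)\to0$;

(ii) *the direct effect of the input approaches* $\mathcal Y$; that is, the distance from $\mathcal Y$ of
$$y(t)=u(t)^{-1}\int_0^tU(t,s)C(s)\,ds$$
tends to zero; and

(iii) *the signal gains approach* $\mathcal B$; that is, the distance from $\mathcal B$ of the vector with coordinates
$$b_j(t)=u(t)^{-1}\int_0^tU(t,s)B_j(s)g_j(s)\,ds$$
tends to zero.

Let $\Omega$ be the closure of the set of limit points of $\xi(t)=x(t)/u(t)$, taken over all admissible experiments.

C) Bias

A *pattern* is a probability vector $\theta$ with positive entries. Training on $\theta$ means that $\mathcal Y=\{v\theta:c\le v\le1\}$, where $0<c\le1$ is fixed. The patterns $\xi/\|\xi\|$, $\xi\in\Omega$, are called *learned patterns*, and

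$$\operatorname{bias}=\sup_{\xi\in\Omega}\big\|\,\xi/\|\xi\|-\theta\,\big\| .$$

## Interpretation of the Hypotheses

A) Passive and Gated Decay

Suppose that $A=-1$, $D_j\le-E_j$, $\int_0^\infty E_j=\infty$, $C(t)\in\mathcal Y$ and $B(t)\in\mathcal B$. Take $u=1$ and $g_j(0)=1$. Then $g_j\le1$ and $g_j(t)/V_j(t,0)\ge\exp\int_0^tE_j$, so the experiment is admissible. Within these bounds, the signals may involve any lags, thresholds, and recurrent dependence on the past.

Such an experiment is called *elementary* if $D_j=-E_j$ and the signals are prescribed functions of time. All our lower bounds use elementary experiments.

B) The Symmetric Case

Let $\beta=\delta=1$, and assume the hypotheses of Corollary 1 of [1]: boundedness, $\int E_j=\infty$, and a uniform lower bound on the averaged input. Take $u=\sum_ix_i$ and $g_j=\sum_iz_{ji}$. Then (i)–(iii) hold for some $c>0$, with $\mathcal B=\{b\ge0:\sum b_j\le1-c\}$. That corollary is the case of Theorem 1 below in which the attracting set lies on the ray through $\theta$. The weaker input conditions of Theorems 1 and 2 of [1] are not treated here.

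## Expansion in Place of Symmetry

For a word $w=j_1\cdots j_r$ in the alphabet $J$, put

$$\kappa_w=\kappa_{j_1}\cdots\kappa_{j_r},\qquad \mu_w=\theta\cdot\kappa_w,\qquad \theta_w=\theta\kappa_w/\mu_w ,$$

with $\kappa_\emptyset=1$. The patterns $\theta_w$ are those that drive the hierarchy in [1], formed here with $\kappa$ in place of $\beta$. Define the *defect at level* $r$ by

$$\Delta_r=\max_{\varphi\in[-1,1]^I}\ \sum_{|w|=r}\mu_w\,|\varphi\cdot(\theta_w-\theta)|,\tag{4}$$

where terms with $\mu_w=0$ are omitted.

Suppose that $\sum_j\kappa_{ji}=1$. Draw a cell $i$ from $\theta$, and draw $r$ of its afferent cells independently with probabilities $\kappa_{ji}$. Then $\theta_w$ is the conditional law of $i$ given these afferents. So $\Delta_r$ is small when the common targets of $r$ typical afferents form a fair sample for any given test $\varphi$.

For $r=1$ this is an ordinary expansion property of a bipartite graph. For general $r$, regard the afferent sets of the sampled cells as the maximal faces of a simplicial complex. Smallness of $\Delta_r$ is then an $\ell^1$ form of the sampling property of high-dimensional expanders [9]. We say that a sequence of anatomies and patterns *expands at every level* if $\Delta_r\to0$ for each fixed $r$.

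## Mathematical Results

A *schedule* assigns a vector $b(w)\in\mathcal B$ to each word $w$. Its weights are $\pi(\emptyset)=1$ and $\pi(wj)=\pi(w)b_j(w)$. Let $\mathcal K$ be the set of all sums

$$\xi=\sum_w\pi(w)\,\kappa_w\,y_w,\qquad y_w\in\mathcal Y .\tag{5}$$

These converge, since $\sum_{|w|=r}\pi(w)\kappa_{wi}\le\rho_*^r$.

**Theorem 1.** *Let the anatomy be arbitrary, subject to* (3).

(a) *In every admissible experiment, $\xi(t)$ approaches $\mathcal K$, and $\zeta_j=\beta_jz_j/g_j$ approaches $\kappa_j\mathcal K$. In particular, $\Omega\subset\mathcal K$.*

(b) *Order $J$ in any way. Every sum* (5) *in which $\pi$ vanishes off the nonincreasing words belongs to $\Omega$.*

(c) *Replace each sampling cell by $N$ copies, and require the gains, summed over copies, to lie in $\mathcal B$. Then $\mathcal K$ is unchanged, and $\Omega\to\mathcal K$ in Hausdorff distance as $N\to\infty$.*

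The next theorem characterizes the anatomies that learn. The normalization of $\kappa$ in it can always be arranged by moving a constant factor into the signals.

**Theorem 2.** *Suppose that $\sum_j\kappa_{ji}\le1$ for all $i$, that $\mathcal B=[0,\rho]^J$ with $0<\rho<1$, and that the network is trained on $\theta$. Then*

$$\frac{1-\rho}{2}\,\sup_{r\ge1}\frac{\rho^r\Delta_r}{r!}\ \le\ \operatorname{bias}\ \le\ \frac1c\sum_{r\ge1}\rho^r\Delta_r .\tag{6}$$

*Recall obeys a similar upper bound; that is, for every cue $b\in\mathcal B$, the output $O(t)=\sum_jb_j\zeta_j(t)$ satisfies*

$$\limsup_{t\to\infty}\big\|O-\|O\|\theta\big\|\le\sum_{r\ge1}\rho^r\Delta_r.$$

**Corollary 1.** *In the setting of Theorem 2, the bias is zero if and only if every $\kappa_{ji}$ is independent of $i$. For fixed $\rho$ and $c$, the bias tends to zero along a sequence of anatomies and patterns if and only if the sequence expands at every level.*

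Call an anatomy *$(k,d)$-sparse* if each sampled cell receives exactly $k$ paths, each with $\kappa_{ji}=1/k$, and each sampling cell emits at most $d$ paths.

**Theorem 3.** *Let $k\ge3$, in the setting of Theorem 2.*

(a) *There exist $d=d(k)$ and $(k,d)$-sparse anatomies with $n$ arbitrarily large in which every pattern satisfies*

$$\operatorname{bias}\le\frac{3\rho}{c(1-\rho)^{3/2}}\left(\frac{n\sum_i\theta_i^2}{k}\right)^{1/2}.$$

(b) *In every $(k,d)$-sparse anatomy, the uniform pattern has bias at least*
$$\tfrac13\rho(1-\rho)\big(k^{-1/2}-(d/n)^{1/2}\big).$$

(c) *If, moreover, no two sampling cells have more than $N$ common targets, then the uniform pattern has bias at least*
$$\tfrac19\rho^2(1-\rho)\big(N^{-1/2}-n^{-1/2}\big),$$
*however large $k$ may be.*

Theorem 4 concerns random anatomies as $n\to\infty$. The numbers $K,m,p,\rho$ may depend on $n$, with $0<\rho<1$. We assume that

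(iv) *sampling cells form pools with bounded total gain;* that is, $J$ is the disjoint union of $K\ge1$ pools $J_l$ of $m$ cells each, and
$$\mathcal B=\Big\{b\ge0:\sum_{l=1}^K\max_{j\in J_l}b_j\le\rho\Big\};$$

(v) *paths are independent;* that is, $\kappa_{ji}=W_{ji}/m$, where the $W_{ji}$ are independent copies of a variable $W$. This variable is $0$ with probability $1-p$ and is otherwise distributed as $W_0/p$, for a fixed bounded $W_0\ge0$ of mean one; and

(vi) *sizes are polynomial and patterns are well spread;* that is, for fixed $a,M>0$,
$$mp\ge n^a,\qquad Km\le n^{1/a},\qquad h:=\mathbb E\,W\log W\ge a,$$
and all training patterns are nonrandom with $\theta_i\le M/n$.

Note that $h=\log(1/p)+\mathbb E\,W_0\log W_0$. Put

$$Q=(\log n)/h .$$

For $0\le\lambda<1$, let $\mathcal P(\theta,\lambda)$ be the set of patterns proportional to

$$\big(c(1-\lambda)+\lambda\psi\big)\theta,\qquad\psi\in[0,1]^I .$$

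Thus $\lambda$ is the strength with which an arbitrary false pattern $\psi$ is printed over $\theta$.

**Theorem 4.** *Assume* (iv)–(vi). *Suppose that $Q$ tends to infinity or to a noninteger, and that*

$$\rho^{\lceil Q\rceil}\to\lambda<1 .$$

*Then, with probability tending to one,* (3) *and the following statements hold.*

(a) *Under training on $\theta$, every learned pattern is within $o(1)$ of $\mathcal P(\theta,\lambda)$.*

(b) *If $K\ge2Q+1$, then conversely every member of $\mathcal P(\theta,\lambda)$ is within $o(1)$ of a learned pattern.*

(c) *Space-time inputs obey a corresponding upper bound. Let $\mathcal L$ be a set of at most $\exp(n^{o(1)})$ training patterns, and let $\mathcal Y$ be the convex hull of $\mathcal L\cup\{0\}$. Let $\bar x$ solve* (1) *and* (2) *with the same functions of time $A,B_j,C,D_j,E_j$, but with $\beta_{ji}=1/m$ and $\delta_{ji}=1$. Then, uniformly over admissible experiments,*

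$$\limsup_{t\to\infty}\frac{\|x(t)-\bar x(t)\|}{u(t)}\le\frac{M\lambda+o(1)}{1-\rho}.$$

For example, let $\rho$ be fixed and $p=n^{-\gamma}$, with $1/\gamma$ not an integer. Then $\lambda=\rho^{\lceil1/\gamma\rceil}$. Given enough pools, the learned set therefore jumps at each of the densities $n^{-1/2},n^{-1/3},\dots$.

**Corollary 2.** *Assume* (iv)–(vi), *with any $K$ and with $\rho$ fixed. Under training on $\theta$, the bias tends to zero in probability if and only if $p=n^{-o(1)}$.*

The proofs begin with a fixed point description of $\mathcal K$. For $S\subset\mathbb R_+^I$, let

$$\mathcal TS=\Big\{y+\sum_jb_j\kappa_j\xi^j:\ y\in\mathcal Y,\ b\in\mathcal B,\ \xi^j\in S\Big\}.$$

**Lemma 1.** *$\mathcal K$ is compact and convex, $\mathcal T\mathcal K=\mathcal K$, and $\mathcal T^r\{0\}\to\mathcal K$.*

*Proof:* The series (5) converges uniformly, so $\mathcal K$ is a continuous image of a product of compact sets. Grouping words by their first letter gives $\mathcal T\mathcal K=\mathcal K$. The set $\mathcal T^r\{0\}$ consists of the sums (5) restricted to $|w|<r$, so it tends to $\mathcal K$. If $S$ is convex and $\alpha,\alpha'\ge0$, then $\alpha S+\alpha'S=(\alpha+\alpha')S$. Hence $\mathcal T$ preserves convexity, and the limit is convex. ∎

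The second lemma shows how an experimenter can store one state of the network while preparing another. For $S\subset J$, let $\mathcal A(S)$ consist of the vectors $\xi$ with the following property. From every initial state, $x$ can be brought arbitrarily near $\xi$ by a finite stretch of an elementary experiment in which $E_j=0$ for $j\notin S$.

**Lemma 2.** *The sets $\mathcal A(S)$ are closed and increase with $S$, and $\mathcal Y\subset\mathcal A(S)\subset\Omega$. Let $S_1,\dots,S_q$ be disjoint subsets of $S$, and let*

$$\xi^l\in\mathcal A\big(S\setminus(S_1\cup\dots\cup S_{l-1})\big),\qquad l=1,\dots,q.$$

*If $y\in\mathcal Y$ and $b\in\mathcal B$ vanishes off $\bigcup_l S_l$, then*

$$y+\sum_l\sum_{j\in S_l}b_j\kappa_j\xi^l\in\mathcal A(S).$$

*Proof:* We use two operations.

To *read*, set $E=0$, $B=b$, $C=y$. All traces are then constant, and $x\to y+\sum b_j\beta_jz_j$.

To *write* into $S_l$, set $B=0$, and for a time $N^{-1/2}$ set $E_j=N$ on $S_l$ and $E_j=0$ elsewhere. As $N\to\infty$, the vector $\beta_jz_j$, $j\in S_l$, tends to $\kappa_j$ times the starting value of $x$. The other traces are unchanged. Since $\mathcal Y$ and $\mathcal B$ are convex, all switchings can be made continuous with arbitrarily small effect.

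Closedness and monotonicity follow from the definition. Reading with $b=0$ gives $\mathcal Y\subset\mathcal A(S)$. To see that $\mathcal A(S)\subset\Omega$, alternate better and better approximations to $\xi$ with unit intervals on which all $E_j=1$.

For the last assertion, approximate $\xi^1$ and write it into $S_1$. Then approximate $\xi^2$ and write it into $S_2$, and so on. No stage disturbs the sets already written. Finally read with $b$ and $y$. ∎

*Proof of Theorem 1:* (a) Apply variation of constants to (2) and to the equation for $g_j$. This shows that $\zeta_j(\sigma)$ is a weighted mean of $\zeta_j(0)$ and the vectors $\kappa_j\xi(s)$, $s\le\sigma$. For fixed $T$, the total weight of $\zeta_j(0)$ and of the times $s\le T$ is $V_j(\sigma,T)g_j(T)/g_j(\sigma)$. It tends to zero by (i).

By (1),

$$\xi(t)=\frac{U(t,0)}{u(t)}x(0)+y(t)+\sum_j\frac1{u(t)}\int_0^tU(t,\sigma)B_jg_j\zeta_j\,d\sigma .$$

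The $j$th integral gives $\zeta_j$ the bounded total weight $b_j(t)$. By (i), the weight it gives to any fixed interval tends to zero. Combining these facts, for each fixed $T$ we have

$$\xi(t)=y(t)+\sum_j\kappa_j\int_T^t\xi(s)\,\nu_j^t(ds)+o(1),\tag{7}$$

where $\nu^t_j$ is a nonnegative measure of mass $b_j(t)-o(1)$.

Choose $\rho'\in(\rho_*,1)$. For large $t$, (7) gives
$$\|\xi(t)\|_\infty\le\text{const}+\rho'\max_{s\le t}\|\xi(s)\|_\infty.$$
Hence $\xi$ is bounded. Let $d_*$ be the upper limit of its distance from $\mathcal K$ in the maximum norm. Choose $T$ so that this distance is at most $d_*+\epsilon$ after time $T$. By convexity, the same bound holds for every mean of the values $\xi(s)$, $s\ge T$. Now (7), (ii), (iii) and $\mathcal T\mathcal K=\mathcal K$ give $d_*\le\rho_*(d_*+\epsilon)$. Thus $d_*=0$. The assertion about $\zeta_j$ follows from its description as a mean.

(b) Let $J=\{1,\dots,|J|\}$. We claim that a finite sum (5), supported on nonincreasing words with letters at most $j$, lies in $\mathcal A(\{1,\dots,j\})$. Use induction on the greatest word length. Grouping by first letter writes the sum as $y+\sum_{l\le j}b_l\kappa_l\xi^l$, where $\xi^l\in\mathcal A(\{1,\dots,l\})$ by induction. Apply Lemma 2 to the sets $\{j\},\{j-1\},\dots,\{1\}$, in that order. Infinite sums follow by closedness.

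(c) Copying does not change $\mathcal T$ on convex sets, so it does not change $\mathcal K$. Order the new cells by copy number first. Truncate (5) at length $N$, and use copy $N+1-s$ for the $s$th letter of each word. All words are then decreasing, so the truncated sum lies in $\Omega$ by (b). The truncation error is $O(\rho_*^N)$. ∎

*Proof of Theorem 2:* For $\varphi\in[-1,1]^I$, put $\varphi^0_i=\varphi_i-\varphi\cdot\theta$ and

$$a_w=\varphi^0\cdot(\theta\kappa_w)=\mu_w\,\varphi\cdot(\theta_w-\theta).$$

Every $\xi\ge0$ satisfies

$$\varphi^0\cdot\xi=\varphi\cdot(\xi-\|\xi\|\theta).\tag{8}$$

In (5) we have $\pi(w)\le\rho^{|w|}$ and $y_w=v_w\theta$ with $c\le v_w\le1$. Also $a_\emptyset=0$. Hence $|\varphi^0\cdot\xi|\le\sum_{r\ge1}\rho^r\Delta_r$ on $\mathcal K$. Maximize over $\varphi$ and use $\|\xi\|\ge c$ to obtain the upper bound in (6). By Theorem 1(a), each limit point of $O$ is a sum (5) without its first term. This gives the bound on recall.

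For the lower bound, fix $r$ and let $\varphi$ attain (4). Define

$$\xi^\pm={\sum_{|w|<r}}'\rho^{|w|}\kappa_w\theta\ +\ \rho^r{\sum_{|w|=r,\ \pm a_w>0}}'\kappa_w\theta ,$$

where primes restrict the sums to nonincreasing words. Both vectors lie in $\Omega$ by Theorem 1(b). Since $a_w$ does not depend on the order of the letters of $w$,

$$\varphi^0\cdot(\xi^+-\xi^-)=\rho^r{\sum_{|w|=r}}'|a_w|\ge\rho^r\Delta_r/r! .$$

On the other hand $\|\xi^\pm\|\le(1-\rho)^{-1}$, so (8) gives $|\varphi^0\cdot\xi^\pm|\le\operatorname{bias}/(1-\rho)$. ∎

*Proof of Corollary 1:* The equation $\Delta_1=0$ holds exactly when each $\kappa_j$ is a constant vector, and then all $\Delta_r$ vanish. Moreover $\Delta_r\le\max_\varphi\sum_i\theta_i|\varphi^0_i|\le1$. Both assertions follow from (6), the second by dominated convergence. ∎

*Proof of Theorem 3:* (a) We use the following consequence of [8, Theorem 1.4]. For each $k\ge3$ there exist $d$ and arbitrarily large finite simplicial complexes with these properties:

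- Every maximal face has $k$ vertices, and every vertex lies in at most $d$ maximal faces.
- Let $\tau$ be a face, possibly empty, with $|\tau|\le k-2$. Join distinct vertices $j,j'\notin\tau$ with weight equal to the number of maximal faces containing $\tau\cup\{j,j'\}$, and discard isolated vertices. The random walk $P_\tau$ on this graph has second largest eigenvalue at most $1/k$.

Let $J$ be the set of vertices and $I$ the set of maximal faces. Put $\kappa_{ji}=1/k$ when $j\in i$. Draw $i$ uniformly, and let $w$ consist of $r$ independent uniform vertices of $i$. We claim that every function $F$ on $I$ satisfies

$$\operatorname{Var}\mathbb E[F(i)\mid w]\le(2r/k)\operatorname{Var}F .\tag{9}$$

Inequalities of this kind are known ([9], [10]), and we include a proof.

Reveal the letters one at a time. Given that those seen so far form the set $\tau$, the face $i$ is uniform among the maximal faces containing $\tau$. Put $l=k-|\tau|$. With probability $1-l/k$, the next letter lies in $\tau$ and reveals nothing. Otherwise it is a uniform vertex $j$ of $i\setminus\tau$.

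In the latter case, let $T$ be the operator $F\mapsto\mathbb E[F\mid j]$. Then
$$TT^*=l^{-1}\mathrm{Id}+(1-l^{-1})P_\tau,$$
the second term being absent if $l=1$. So $T$ has squared norm at most $1/l+1/k$ on functions of mean zero. The conditional variance of the next martingale increment is therefore at most $(l/k)(1/l+1/k)\le2/k$ times the conditional variance of $F$. Taking expectations and adding the $r$ increments proves (9).

Now take $F(i)=n\theta_i\varphi^0_i$. Its mean is zero, its variance is at most $4n\sum\theta_i^2$, and $\sum_{|w|=r}|a_w|=\mathbb E\big|\mathbb E[F\mid w]\big|$. Thus
$$\Delta_r\le\Big(8rn\sum_i\theta_i^2/k\Big)^{1/2}.$$
The Schwarz inequality gives $\sum_{r\ge1}\sqrt r\,\rho^r\le\rho(1-\rho)^{-3/2}$, and (6) yields (a).

(b) For independent uniform signs $\sigma_j$, Khintchine's inequality [11] states that $\mathbb E|\sum\sigma_jv_j|\ge\|v\|_2/\sqrt2$. For uniform $\theta$,

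$$\Delta_1=\max_{\sigma\in\{\pm1\}^J}\frac1n\sum_i\Big|\sum_j\sigma_j(\kappa_{ji}-\mu_j)\Big| .$$

Here $\sum_j\kappa_{ji}^2=1/k$ and $\sum_j\mu_j^2\le d/n$. Averaging over $\sigma$ gives $\Delta_1\ge(k^{-1/2}-(d/n)^{1/2})/\sqrt2$. Apply (6) with $r=1$.

(c) The words made of two distinct letters have total $\mu$-weight $1-1/k\ge2/3$. For each of them $\theta_w$ is supported on at most $N$ cells, so $\|\theta_w-\theta\|_2\ge N^{-1/2}-n^{-1/2}$. Average (4) over random signs $\varphi$, and apply (6) with $r=2$. ∎

We turn to random anatomies. Fix $\epsilon\in(0,1)$. Since $\mathbb EW^\sigma=p^{1-\sigma}\mathbb EW_0^\sigma$, we have $\log\mathbb EW^{1\pm s}=\pm sh+O(s^2)$ uniformly in $p$. Since $h\ge a$, we can fix $s\in(0,\frac12)$ such that

$$\log\mathbb EW^{1+s}\le sh(1+\epsilon/2),\qquad\log\mathbb EW^{1-s}\le-sh(1-\epsilon/4).\tag{10}$$

Put $\eta=n^{-a/3}$. Call the matrix $(W_{ji})$ *regular* if, for every cell $i$, every pool $J_l$, and $\sigma\in\{1,1+s\}$,

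$$\Big|\frac1m\sum_{j\in J_l}\frac{W_{ji}^\sigma}{\mathbb EW^\sigma}-1\Big|\le\eta .$$

The summands are $O(1/p)$ and $mp\ge n^a$. By Chernoff's bound, irregularity has probability smaller than any power of $1/n$. A regular matrix has $\rho_*\le\rho(1+\eta)$.

Write $W_w=m^{|w|}\kappa_w$, and note that $Q=O(\log n)$. Call a quantity *negligible* if it is $O(n^{-\gamma})$ for some fixed $\gamma>0$, uniformly in the choices under discussion.

Lemma 3 says that no schedule can exploit the levels below $Q$, even one chosen after inspection of the weights. Its proof uses Maurey's method of random sampling [12]. The threshold is analogous to that of channel resolvability [13].

**Lemma 3.** *Assume* (iv)–(vi), *and let $\mathcal L$ be as in Theorem* 4(c). *With probability tending to one,*

$$\Big\|\sum_{|w|=r}\pi(w)\,y_w\,(\kappa_w-m^{-r})\Big\|$$

*is negligible, simultaneously for all $r\le(1-\epsilon)Q$, all schedules, and all $y_w$ in the convex hull of $\mathcal L\cup\{0\}$.*

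*Proof:* If $b\in\mathcal B$, then $b/m$ is dominated by a mixture of the uniform laws on the pools. Hence $\pi(w)m^{-r}$ is dominated by the law of a random word each of whose letters is drawn, given the earlier ones, from such a mixture. Absorb the ratio of the two weights into $y_w$, and write the result as the mean of a random element of $\mathcal L\cup\{0\}$. The vector to be estimated becomes

$$e(P,W)=\mathbb E_P\,[\,y\,(W_w-1)\,],$$

where $P$ is the law of a pair $(w,y)$, with $w$ drawn as described and $y\in\mathcal L\cup\{0\}$. We estimate $e$ for all such $P$ in three steps.

*Sampling.* For regular $W$, successive conditioning and (10) give

$$\mathbb E_PW_{wi}\le2,\qquad\mathbb E_PW_{wi}^{1+s}\le2n^{s(1-\epsilon/2)} .$$

In particular $|e_i|\le2M/n$. Draw a list $\ell$ of $N=\lceil n^{1-\epsilon/4}\rceil$ independent pairs from $P$, and let $\tilde e(\ell,W)$ be the corresponding sample mean. The von Bahr–Esseen inequality [14] says that $\mathbb E|\sum Y_l|^{1+s}\le2\sum\mathbb E|Y_l|^{1+s}$ for independent centered $Y_l$. It gives

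$$\mathbb E_\ell|\tilde e_i-e_i|\le\text{const}\cdot\frac Mn\Big(\frac{n^{1-\epsilon/2}}N\Big)^{s/(1+s)} .$$

Put $\Phi(\ell,W)=\sum_i\min(2M/n,|\tilde e_i|)$. It follows that, for all $P$ and all regular $W$,

$$\mathbb E_\ell\Phi(\ell,W)-\|e(P,W)\|\quad\text{is negligible.}\tag{11}$$

*Replacing the weights.* Let $W'$ be an independent copy of the matrix. For a fixed list, $\Phi(\ell,W)$ is a sum of $n$ independent terms in $[0,2M/n]$. By Hoeffding's inequality,

$$\Phi(\ell,W)\le\mathbb E_{W'}\Phi(\ell,W')+n^{-\epsilon/10}\tag{12}$$

except with probability $\exp(-n^{1-\epsilon/5}/(2M^2))$. The number of lists, over all $r$, is at most

$$(Q+1)\big((Km)^Q(|\mathcal L|+1)\big)^N\le\exp\big(n^{1-\epsilon/4+o(1)}\big).$$

So with probability tending to one, $W$ is regular and (12) holds for every list. Fix such a $W$, and then any $P$. Average (12) over lists drawn from $P$, and use (11) on both sides. Irregular $W'$ contribute negligibly, because $\Phi\le2M$. Thus $\|e(P,W)\|$ is at most $\mathbb E_{W'}\|e(P,W')\|$ plus a negligible quantity.

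*Independent weights.* Draw $(w,y)$ and $(w',y')$ independently from $P$. Let $\nu$ count the letters of $ww'$ that repeat an earlier letter. Let $L\ge2$ be a bound for the weights, with $L=O(1/p)$. The expectation of $(W'_{wi}-1)(W'_{w'i}-1)$ over $W'$ is zero if $\nu=0$. Otherwise it is at most $L^\nu+1\le3(L^\nu-1)$. Each letter is a repetition with conditional probability at most $2r/m$. Hence

$$\mathbb E_{W'}\,e_i(P,W')^2\le3(M/n)^2\big[(1+2rL/m)^{2r}-1\big]=O\big(n^{-2}r^2/(mp)\big).$$

Therefore $\mathbb E_{W'}\|e(P,W')\|$ is negligible. ∎

Above level $Q$, a typical word identifies one sampled cell, and the experimenter can then address cells individually. The identification estimate below is Shannon's threshold decoding argument [15].

**Lemma 4.** *Assume* (iv)–(vi) *and training on $\theta$. Let $R=O(\log n)$ be an integer with $(1+\epsilon)Q\le R\le K$, and let $\rho^R$ be bounded away from $1$. With probability tending to one, every member of $\mathcal P(\theta,\rho^R)$ is within $o(1)$ of a normalized vector of $\mathcal A(J)$.*

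*Proof:* For $w\in J_1\times\dots\times J_R$, let $\hat\imath(w)$ maximize $W_{wi}$ over $i$. Put

$$\mathrm{err}=\sum_i\theta_i\sum_w\kappa_{wi}\,1[\hat\imath(w)\ne i].$$

With $\tau=n^{1+\epsilon/4}$, we have

$$W_{wi}\,1[\hat\imath(w)\ne i]\le\tau^sW_{wi}^{1-s}+\tau^{-1}W_{wi}\sum_{i'\ne i}W_{wi'} .$$

By independence and (10), the right side has expectation at most $n^{-s\epsilon/4}+n^{-\epsilon/4}$. So with probability tending to one, $W$ is regular and $\mathrm{err}$ is negligible. The hypotheses also give $(1-\rho)^{-1}=O(\log n)$, so (3) holds.

Put $d_l=\sum_{j\in J_l}\kappa_j$. Its coordinates lie within $\eta$ of $1$. Apply Lemma 2 with $S=S_1=J_R$. It shows that the contraction $\xi\mapsto\theta+\rho d_R\xi$ preserves $\mathcal A(J_R)$. Hence its fixed point $\xi^*=\theta/(1-\rho d_R)$ lies in $\mathcal A(J_R)$.

Given $\psi\in[0,1]^I$, define vectors for the words $v\in J_1\times\dots\times J_r$ by

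$$\xi^v=c\theta+\rho\sum_{j\in J_R}\psi_{\hat\imath(vj)}\kappa_j\xi^*\qquad(r=R-1),$$

$$\xi^v=c\theta+\rho\sum_{j\in J_{r+1}}\kappa_j\xi^{vj}\qquad(r<R-1).$$

By Lemma 2 and downward induction, $\xi^v\in\mathcal A(J_{r+1}\cup\dots\cup J_R)$. The first case uses the single set $J_R$, and the second uses the singletons of $J_{r+1}$. Expanding,

$$\xi^\emptyset=c\theta\sum_{r<R}\rho^rd_1\cdots d_r+\rho^R\xi^*\sum_w\psi_{\hat\imath(w)}\kappa_w .$$

In the $i$th coordinate, replace $\psi_{\hat\imath(w)}$ by $\psi_i$. This changes the vector by $O(\mathrm{err}/(1-\rho))$ in norm. Next replace each $d_l$ by $1$, which makes a negligible change. Thus $(1-\rho)\xi^\emptyset$ differs negligibly from $(c(1-\rho^R)+\rho^R\psi)\theta$, uniformly in $\psi$. The norm of the latter vector is bounded below, so we may normalize. ∎

*Proof of Theorem 4:* Since $\lambda<1$, we have $(1-\rho)^{-1}=O(\log n)$. Hence $\rho'=\rho(1+\eta)<1$ for large $n$, and (3) holds for regular $W$. Put

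$$R^-=\lfloor(1-\epsilon)Q\rfloor+1,\qquad R^+=\lceil(1+\epsilon)Q\rceil .$$

If $Q\to\infty$, then $\rho^{R^\pm}\to\lambda^{1\pm\epsilon}$. If $Q$ has a noninteger limit and $\epsilon$ is small, then $\rho^{R^\pm}\to\lambda$. The set $\mathcal P(\theta,\lambda)$ is continuous in $\lambda<1$, uniformly in $\theta$. It therefore suffices, for each fixed $\epsilon$, to prove (a) and (c) with $\rho^{R^-}$ in place of $\lambda$, and (b) with $\rho^{R^+}$. Part (b) is then Lemma 4. Write $R=R^-$.

(a) Let $\xi$ be a sum (5), and put $M_r=m^{-r}\sum_{|w|=r}\pi(w)$. Then $M_0=1$ and $M_{r+1}\le\rho M_r$. By Lemma 3, the words with $|w|<R$ contribute a vector within $o(1)$ of $\alpha\theta$, where

$$\alpha\ge c\sum_{r<R}M_r\ge c\,M_{R-1}\,\rho^{1-R}\,\frac{1-\rho^R}{1-\rho},\qquad\text{and}\qquad\alpha\ge c .$$

The contribution of the remaining words lies coordinatewise between $0$ and

$$\frac{\rho'}{1-\rho'}\sum_{|w|=R-1}\pi(w)\kappa_w\theta .$$

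By Lemma 3 again, this bound is within $o(1)$ of $\alpha'\theta$, where $\alpha'=\rho M_{R-1}/(1-\rho)$. Thus $\xi$ is within $o(1)$ of $(\alpha+\alpha'\psi)\theta$ for some $\psi\in[0,1]^I$. Since

$$\frac{\alpha'}{\alpha}\le\frac{\rho^R}{c(1-\rho^R)},$$

the normalization of this vector belongs to $\mathcal P(\theta,\rho^R)$. As $\alpha\ge c$, normalizing preserves the $o(1)$ error. Now apply Theorem 1(a).

(c) Regard $x$ and $\bar x$ as one network with $2n$ sampled cells and duplicated inputs. By Theorem 1(a), every limit point of $(x-\bar x)/u$ has the form
$$\sum_w\pi(w)y_w(\kappa_w-m^{-|w|}).$$
Lemma 3 disposes of the levels $r<R$. At any other level, each coordinate is the difference of two numbers in $[0,M\rho'^{\,r}/n]$. These levels therefore contribute at most
$$\frac{M\rho'^{\,R}}{1-\rho'}=\frac{M\rho^R+o(1)}{1-\rho}.\qquad∎$$

*Proof of Corollary 2:* If $p=n^{-o(1)}$, then $Q\to\infty$ and $\lambda=0$, so Theorem 4(a) applies.

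Otherwise $Q$ is bounded along a subsequence. Fix an integer $R\ge2Q$ there, and choose $R$ disjoint subsets of $J_1$, each of size $m'=\lfloor m/R\rfloor$. After rescaling, these form a network satisfying (iv)–(vi), with a smaller $a$ and with gain $\tilde\rho=\rho m'/m$. Its reading and writing operations are allowed in the original network. By Lemma 4, every member of $\mathcal P(\theta,\tilde\rho^R)$ is within $o(1)$ of a learned pattern, and $\tilde\rho^R$ is bounded below. Take for $\psi$ the indicator of a set of $\theta$-mass $\frac12+o(1)$. The resulting pattern stays a positive distance from $\theta$. ∎

## Nearly Unbiased Learning with Unequal Axon Diameters and No Compensating Mechanism

In [1], the unbiased law is traced to signals that travel along the surface of an axon and are converted chemically at its end. Two other laws, with $\kappa=\beta^2$ and $\kappa=\beta^{-2}$, are set aside. Corollary 1 confirms that choice if exactness is demanded in every admissible experiment.

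For large networks the conclusion is different. Let connections be complete, with polynomially many sampling cells. Let axon circumferences be independent samples from a fixed nondegenerate law bounded away from $0$ and $\infty$. After scaling, either rejected law satisfies (v) with $p=1$. By Corollary 2, at any fixed gain below one, its bias on well spread patterns tends to zero. No compensating mechanism is needed. What is lost is faithful recall by a single sampling cell, whose output retains the factor $\kappa_j$.

For sparse networks, Theorem 3 gives a structural requirement. Small worst-case bias forces some pairs of afferents to share many targets, while Theorem 2 requires the shared targets to remain representative of the whole field. High-dimensional expanders meet both demands with bounded degree.

The experiments that prove the lower bounds are long. They use knowledge of the anatomy, and they control sampling and performance signals separately. They mark the limits of any theorem valid for all admissible functionals, and are not claimed to be typical. The upper bounds hold for every admissible experiment.
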